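# THE PRICE OF EFFICIENT AVERAGING IN STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging makes stochastic approximation efficient when the underlying algorithm converges slowly. It is shown that, for quadratic loss, no horizon-free method escapes this condition. Let $u$ and $w$ be the limiting cumulative squared errors of the iterates and of their running average, in units of the information bound. Under regular independent noise, for almost every root and with probability one, finite limits satisfy $w>1$ and $u\ge w^2/(4(w-1))$. In the linear problem with Gaussian noise and known matrix, this inequality describes all attainable pairs of covariance matrices. In the same problem the attainable second-order terms are found, and the Polyak–Juditsky algorithm with gains $\gamma t^{-\alpha}$, $0<\alpha<1$, proves to be unimprovable if and only if the matrix has real spectrum. A bound for weighted averages, sharp in that problem, is also obtained.

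**Key words.** stochastic approximation, averaging, information inequality, Hardy's inequality, spectral factorization

**AMS subject classifications.** 62L20, 62F12, 93E10

## 1. Introduction

The procedure of Robbins and Monro [17] can be made asymptotically efficient in two classical ways. The first uses gains of order $1/t$, tuned to the derivative at the root. The iterates are then efficient, and their cumulative squared error grows as $\ln t$ [9]. The second, proposed in [14], [19] and developed by Polyak and Juditsky [15], uses larger gains and averages the trajectory. No tuning is needed, but the iterates converge more slowly than $t^{-1/2}$. In [15] this is called paradoxical, and the gains $\gamma/t$ are excluded by assumption.

What is known about the need for slowness concerns particular recursions. The customary averaging schemes were shown in [13] to be suboptimal for linear problems. Later work bounds the remainder of the averaged algorithm [1], [5], [20], computes its leading coefficient in the linear case [3], and gives lower bounds for inference based on it [2]. These results leave open whether another first stage, perhaps with momentum or adaptive matrix gains, could converge at the rate $t^{-1/2}$ and still have an efficient average. The Cramér–Rao inequality, applied to the two sequences separately, does not forbid this.

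We prove that it is impossible and find the exact trade-off. In particular, averaging any efficient method doubles its covariance. At the other extreme, for real spectrum the second-order term of the algorithm of [15] is the smallest compatible with the accuracy of its iterates. We know of no earlier bounds of this kind that cover all methods. The matching constructions are given for the linear Gaussian problem and use its matrix.

The idea is to apply an information inequality to combinations of the iterate and the average, and to eliminate the cross term by the identity behind Hardy's inequality [8]. The almost sure information inequality that we use (Lemma 1) is a variant of results of Rissanen [16] and Ploberger and Phillips [12]. For weighted averages, Hardy's identity is replaced by Szegő's factorization [7]. The resulting bound is analogous to the Bode-type integrals of control theory [4], [10].

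Section 2 treats the linear problem. Section 3 extends the main lower bound to nonlinear equations, and § 4 to optimization and regression. Weighted averages are the subject of § 5. All proofs are collected in the Appendix.

## 2. Linear problem

The point $x^*\in\mathbb R^N$ is to be found from the observations

$$y_t=A(x_{t-1}-x^*)+\xi_t .$$

*Assumption 2.1.* The matrix $A$ is nonsingular.

*Assumption 2.2.* The $\xi_t$ are independent with law $N(0,S)$, $S>0$.

The information bound is $V=A^{-1}S(A^{-1})^T$. A *method* is any sequence in which $x_t$ is a Borel function of $y_1,\dots,y_t$ and of an independent randomization. It may use $A$ and $S$, but not $x^*$. Put

$$\bar x_t=\frac1t\sum_{i=0}^{t-1}x_i,\qquad \Delta_t=x_t-x^*,\qquad \bar\Delta_t=\bar x_t-x^* .$$

The method of [15] is

$$x_t=x_{t-1}-\gamma_ty_t,\qquad x_0\text{ nonrandom}. \tag{1}$$

We measure accuracy along the trajectory by

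$$U_n=\frac1{\ln n}\sum_{t=1}^n\Delta_t\Delta_t^T,\qquad W_n=\frac1{\ln n}\sum_{t=1}^n\bar\Delta_t\bar\Delta_t^T,$$

and in mean square by the limits, when they exist,

$$U=\lim tE\Delta_t\Delta_t^T,\qquad W=\lim tE\bar\Delta_t\bar\Delta_t^T. \tag{2}$$

*Commentary.* The trace of $U_n$ is the normalized cost of [9]. Almost sure criteria of this type are studied for averaged algorithms in [11]. Below, limit points are always finite, and "almost every" refers to Lebesgue measure. An exceptional set is unavoidable, since a method may guess the root.

**THEOREM 1.** *Let Assumptions 2.1 and 2.2 hold.*

(a) *For every method and almost every $x^*$, with probability one every limit point $(U,W)$ of $(U_n,W_n)$ satisfies*

$$(1-s)W+s^2U\ge V\quad\text{for all real }s. \tag{3}$$

*For almost every $x^*$, the limits (2) also satisfy (3) whenever they exist.*

(b) *If symmetric matrices $U,W$ satisfy (3), there is a method such that, for every $x^*$, (2) holds and $(U_n,W_n)\to(U,W)$ almost surely.*

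For $v\ne0$ write $u=v^TUv$, $w=v^TWv$, and $\sigma^2=v^TVv$. Then (3) says that, in every direction,

$$w>\sigma^2,\qquad u\ge\frac{w^2}{4(w-\sigma^2)}. \tag{4}$$

Thus $W_n\to V$ forces $\operatorname{tr}U_n\to\infty$. If instead $U_n\to V$, then $W_n$ is bounded by Hardy's inequality, and (4) forces $W_n\to2V$.

For $N=1$ and $\gamma_t=c/(At)$, $c>1/2$, the standard formulas for (1) are $U=c^2V/(2c-1)$ and $W=2cV/(2c-1)$. These give equality in (4), so the Robbins–Monro procedures trace the whole boundary.

We turn to slow methods. Fix $\gamma_t=\gamma t^{-\alpha}$ with $\gamma>0$ and $0<\alpha<1$. A method *achieves* a pair of symmetric matrices $(\Sigma,L)$ at $x^*$ if

$$E\Delta_t\Delta_t^T\le\gamma_t(\Sigma+o(1)),\qquad E\bar\Delta_t\bar\Delta_t^T\le\frac Vt+\frac{L+o(1)}{t^2\gamma_t}. \tag{5}$$

When $-A$ is Hurwitz, algorithm (1) gives equality in (5) with the pair defined by

$$AL_A+L_AA^T=V,\qquad \Sigma_A=AL_AA^T. \tag{6}$$

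The first expansion is classical. For $\alpha\ge1/2$ the second appears in [3, Lemma C.1], where the coefficient is credited to Wu et al. We include a proof for all $\alpha\in(0,1)$.

**THEOREM 2.** *Let Assumptions 2.1 and 2.2 hold.*

(a) *If a method achieves $(\Sigma,L)$ at every point of a nonempty open set, then*

$$\Sigma-sV+s^2L\ge0\quad\text{for all real }s. \tag{7}$$

*Conversely, every pair satisfying (7) is achieved at all points by some method.*

(b) *Let $-A$ be Hurwitz. If all eigenvalues of $A$ are real, no pair with $\Sigma\le\Sigma_A$ and $L\le L_A$, other than (6), is achieved on a nonempty open set. If $A$ has a nonreal eigenvalue, some pair $(\Sigma,L_A)$ with $\Sigma\le\Sigma_A$, $\Sigma\ne\Sigma_A$ is achieved everywhere.*

Inequality (7) gives an uncertainty relation:

$$(v^T\Sigma v)(v^TLv)\ge\tfrac14(v^TVv)^2 .$$

For symmetric $A>0$, even complete knowledge of $A$ does not allow one to reduce either matrix in (6) without a loss elsewhere. For nonreal spectrum the improvement can be arbitrarily large. If $N=2$, $V=2I$, and $A$ is normal with eigenvalues $1\pm i\omega$, then $(\Sigma_A,L_A)=((1+\omega^2)I,I)$, while $(I,I)$ satisfies (7).

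The next theorem shows what survives when the criterion is weakened or the horizon is known.

**THEOREM 3.** *Let Assumptions 2.1 and 2.2 hold.*

(a) *For every method and almost every $x^*$, if $tE\bar\Delta_t\bar\Delta_t^T\to V$, then $\sqrt t\,E|\Delta_t|$ is unbounded.*

(b) *There is a method such that, for every $x^*$, $tE\bar\Delta_t\bar\Delta_t^T\to V$, both $\sqrt t\,\Delta_t$ and $\sqrt t\,\bar\Delta_t$ converge in law to $N(0,V)$, and $E|\sqrt t\,\Delta_t|^p$ is bounded for each $0<p<1$.*

(c) *Fix $v\ne0$, $\beta\in[0,1]$, and a ball $\mathcal B$, and let the method depend on a horizon $n$. If $E(v^T\bar\Delta_n)^2\le\sigma^2/n+O(n^{\beta-2})$ uniformly on $\mathcal B$, then*

$$\sup_{x^*\in\mathcal B}\sum_{t<n}E(v^T\Delta_t)^2\ge(2-\beta)\sigma^2\ln n-O(1).$$

*This bound is attained up to $O(1)$.*

So rare large corrections can hide slowness from the limit distribution, and the first moment is exactly where it becomes visible.

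## 3. Nonlinear problem

Now let

$$y_t=R(x_{t-1}-x^*)+\xi_t .$$

The method may know the function $R$ and the law of the noise.

*Assumption 3.1.* The map $R:\mathbb R^N\to\mathbb R^N$ is Lipschitz and is continuously differentiable near zero. Moreover, $R(0)=0$ and $G=R'(0)$ is nonsingular.

*Assumption 3.2.* The $\xi_t$ are independent with a common positive density $p$. For some $K<\infty$ and $J>0$, the variable $\Lambda(h)=\ln[p(\xi_1)/p(\xi_1+h)]$ satisfies

$$E\Lambda(h)\le K|h|^2,\qquad E\Lambda(h)^2\le K(|h|^2+|h|^4)$$

for all $h$, and $E\Lambda(h)=\frac12h^TJh+o(|h|^2)$ as $h\to0$.

*Commentary.* Assumption 3.2 holds for Gaussian, Laplace, logistic, and Student noise, with $J$ the Fisher information. The method is not assumed to converge.

**THEOREM 4.** *Under Assumptions 3.1 and 3.2, Theorem 1(a) holds with $V=(G^TJG)^{-1}$.*

For gradient maps, this $V$ is the optimal covariance of [15, § 4].

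## 4. Stochastic optimization and regression

Let $R=\nabla f$, where $f$ has minimum $f(0)=0$ and $G>0$. The normalized regrets of the iterates and of their averages are

$$\mathcal R_n=\frac{2\sum_{t=1}^nf(\Delta_t)}{\operatorname{tr}(GV)\ln n},\qquad \bar{\mathcal R}_n=\frac{2\sum_{t=1}^nf(\bar\Delta_t)}{\operatorname{tr}(GV)\ln n}.$$

In the regression problem one observes pairs $(\phi_t,y_t)$ with $y_t=\phi_t^Tx^*+\xi_t$. Here $x_t$ is any estimate based on the first $t$ pairs.

*Assumption 4.1.* The $\phi_t$ are independent and identically distributed, and independent of the noise. Moreover, $E|\phi_1|^4<\infty$ and $B=E\phi_1\phi_1^T>0$.

**THEOREM 5.** (a) *In the optimization problem let Assumptions 3.1 and 3.2 hold. For every method and almost every $x^*$, almost surely on the event $x_t\to x^*$, every limit point of $(\mathcal R_n,\bar{\mathcal R}_n)$ satisfies*

$$\bar{\mathcal R}>1,\qquad \mathcal R\ge\frac{\bar{\mathcal R}^2}{4(\bar{\mathcal R}-1)} .$$

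(b) *In the regression problem, under Assumptions 3.2 and 4.1, Theorem 1(a) holds with $V=(JB)^{-1}$.*

For example, to bring the average within one percent of the information bound, a convergent method must incur more than 25 times the regret of an efficient one.

## 5. Weighted averages

Consider now

$$\bar x^\mu_t=\int_0^1x_{\lfloor tr\rfloor}\,\mu(r)\,dr,$$

and define $W_n^\mu$ as $W_n$ with $\bar x_t^\mu$ in place of $\bar x_t$.

*Assumption 5.1.* The function $\mu$ is a probability density on $(0,1)$, bounded near zero.

This covers uniform, tail, and polynomial averaging. It also covers the Cesàro weights $\mu(r)=\kappa(1-r)^{\kappa-1}$ of order $\kappa>0$. Put

$$\hat\mu(\omega)=\int_0^1r^{-1/2+i\omega}\mu(r)\,dr,\qquad \Pi(d\omega)=\frac{d\omega}{2\pi(\omega^2+1/4)},$$

$$c(\lambda)=\exp\int_{\mathbb R}\ln(|\hat\mu|^2+\lambda)\,d\Pi,\qquad \chi=\int_{\mathbb R}|\hat\mu|^{-2}\,d\Pi .$$

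**THEOREM 6.** *Let Assumption 5.1 hold, together with the assumptions of Theorem 1, 4, or 5(b).*

(a) *For every method and almost every $x^*$, with probability one every limit point $(U,W^\mu)$ of $(U_n,W_n^\mu)$ satisfies*

$$W^\mu+\lambda U\ge c(\lambda)V\quad\text{for all }\lambda\ge0. \tag{8}$$

*If $W^\mu=V$, then $\chi<\infty$ and $U\ge\chi V$.*

(b) *In the linear Gaussian problem, $c(\lambda)$ cannot be increased for any $\lambda\ge0$.*

(c) *We have $\chi=\infty$ for every square integrable $\mu$, and for Cesàro weights with $\kappa\ge1/2$. For Cesàro weights with $\kappa<1/2$,*

$$\chi=\frac{\tan\pi\kappa}{\pi\kappa},$$

*and in the linear Gaussian problem some method has $(U_n,W_n^\mu)\to(\chi V,V)$ almost surely for every $x^*$.*

Hence no bounded weight removes the need for a slow algorithm. On the Cesàro scale, where ordinary averaging has order one, the threshold is the order $1/2$.

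## Appendix

Unimportant constants are denoted by $K$. Given $v\ne0$, we write

$$\sigma^2=v^TVv,\qquad e_t=v^T\Delta_t,\qquad \bar e_t=v^T\bar\Delta_t,\qquad \ell=Vv/\sigma^2 .$$

Then $v^T\ell=1$ and $\ell^TV^{-1}\ell=\sigma^{-2}$.

In the linear problem put $\eta_t=A^{-1}\xi_t$ and $M_t=\eta_1+\dots+\eta_t$. Whatever the method, the data are equivalent to the independent $N(x^*,V)$ variables

$$o_t=x_{t-1}-A^{-1}y_t=x^*-\eta_t .$$

Their mean is $m_t=x^*-M_t/t$. The statistic $Z_t=t(\bar x_t-m_t)=t\bar\Delta_t+M_t$ obeys

$$Z_{t+1}=Z_t+(x_t-m_t)+\zeta_t,\qquad \zeta_t=\eta_{t+1}-M_t/t. \tag{A1}$$

The Gaussian vectors $\zeta_1,\dots,\zeta_{t-1},M_t$ are uncorrelated, hence independent, and $\zeta_i$ has covariance $(1+1/i)V$.

We begin with four lemmas.

**LEMMA 1.** *Under the assumptions of Theorem 1, 4, or 5(b), fix a method, a vector $v\ne0$, and real statistics $z_t$ based on the randomization and the first $t$ observations. For almost every $x^*$, with probability one,*

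$$\liminf\frac1{\ln n}\sum_{t=1}^n(z_t-v^Tx^*)^2\ge\sigma^2$$

*along every sequence $n\to\infty$ on which $U_n$ is bounded. In the linear problem, boundedness of $U_n$ is not needed.*

*Proof of Lemma 1.* Let $p(\cdot\mid x,\theta)$ be the density of the next observation when the iterate is $x$ and the root is $\theta$. Let $\Lambda$ be the logarithm of $p(\cdot\mid x,\theta)/p(\cdot\mid x,\theta')$, with expectations taken under $\theta$.

*Part 1.* The following hold.

(i) For some $K_1$, both $E\Lambda$ and $E\Lambda^2$ are at most $K_1|\theta-\theta'|^2$ when $|\theta-\theta'|\le1$.

(ii) For each $\varepsilon>0$ there is $\rho\in(0,1]$ such that

$$E\Lambda\le\tfrac12(1+\varepsilon)(\theta-\theta')^TV^{-1}(\theta-\theta')$$

when $|x-\theta|\le\rho$ and $|\theta'-\theta|\le\rho$.

*Proof.* In § 3, $\Lambda=\Lambda(h)$ with $h=R(x-\theta)-R(x-\theta')$. Here $|h|\le K|\theta-\theta'|$, and $h=G(\theta'-\theta)+o(|\theta'-\theta|)$ uniformly as $\rho\to0$. Assumption 3.2 gives both claims. The linear problem is a special case, in which (ii) holds for all $x$. In regression, $h=\phi_1^T(\theta-\theta')$. Then (i) follows from $E|\phi_1|^4<\infty$, and (ii) from dominated convergence.

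*Part 2.* The assertion of the lemma holds.

*Proof.* Write $x^*=\theta_0+a\ell$ with $v^T\theta_0=0$. By Fubini's theorem it suffices to fix $\theta_0$ and treat almost every $a$.

Fix $H<\infty$ and $c\in(0,1)$. Choose $\varepsilon>0$ with $c'=(1+\varepsilon)c/2+2\varepsilon<1/2$, and take $\rho$ from (ii). Choose $\delta>0$ with

$$\delta|\ell|\le\rho,\qquad K_1\delta^2|\ell|^2H\rho^{-2}\le\varepsilon .$$

Let $a$ range over a closed interval $I$ of length $\delta$. Projecting $z_t$ onto $I$ does not increase its error, so assume $z_t\in I$, and pick any $z_0\in I$. Put $D_n(a)=\sum_{t=1}^n(z_t-a)^2$. Call $n$ *bad* if $\operatorname{tr}U_n\le H$ and $D_n(a)\le c\sigma^2\ln n$.

Let $Q$ be the law under which observation $t+1$ is drawn from $p(\cdot\mid x_t,\theta_0+z_t\ell)$. This law does not depend on $a$. Let $\Lambda_n=\ln(dP_a/dQ)$ for the first $n+1$ observations.

Under $P_a$, the martingale part of $\Lambda_n$ has predictable variation at most $KD_n(a)+K$, by (i). By the strong law for martingales, it is $o(D_n(a))+O(1)$ almost surely. If $n$ is bad, at most $H\rho^{-2}\ln n$ indices $1\le t\le n$ have $|\Delta_t|>\rho$. Using (i) for these indices and (ii) for the others, we bound the compensator by

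$$\frac{1+\varepsilon}{2\sigma^2}D_n(a)+\varepsilon\ln n+O(1).$$

So, almost surely, for every sufficiently large bad $n$ the event

$$F_n(a)=\{D_n(a)\le\sigma^2\ln n,\ \Lambda_n\le c'\ln n\}$$

occurs. For fixed data, the set $\{a:D_n(a)\le\sigma^2\ln n\}$ has length at most $2\sigma\sqrt{\ln n/n}$. Therefore

$$\int_IP_a(F_n(a))\,da\le n^{c'}\int_IQ\{D_n(a)\le\sigma^2\ln n\}\,da\le2\sigma n^{c'-1/2}\sqrt{\ln n}.$$

This is summable over $n=2^k$. By the Borel–Cantelli lemma, for almost every $a\in I$ only finitely many powers of two are bad, almost surely. The same then holds for the unprojected $z_t$, and countably many intervals cover the line.

If a large $n$ is bad for $(H,c)$, the greatest power of two not exceeding it is bad for $(2H,(1+c)/2)$. Taking rational $H$ and $c$ finishes the proof. In the linear problem (ii) applies to all indices, so the condition on $U_n$ can be dropped. □

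**LEMMA 2.** *Let $L>0$, $P$, $Q$ be real symmetric matrices with $Q-sP+s^2L\ge0$ for all real $s$. Then there is a real matrix $C$ such that $CL+LC^T=P$ and $CLC^T\le Q$.*

*Proof of Lemma 2.* A Hermitian matrix polynomial that is nonnegative on the real line equals $F(s)F(s)^*$ there, for some complex matrix polynomial $F$ [21]. Comparing degrees of the traces gives $F(s)=F_0-sF_1$. With $X=F_0F_1^*$ we obtain

$$X+X^*=P,\qquad\begin{pmatrix}Q&X\\X^*&L\end{pmatrix}\ge0 .$$

Both relations persist when $X$ is replaced by its entrywise real part. Put $C=(\operatorname{Re}X)L^{-1}$ and take the Schur complement. □

**LEMMA 3.** *Consider the linear problem, and let $\mu$ satisfy Assumption 5.1. Let $\psi$ be a matrix function, zero outside $(0,1)$, with $\int\psi=I$ and $\int_0^a\|\psi\|^2\le Ka^{2\nu}$ for some $\nu\in(0,1/2)$ and all $a\le1$. Put*

$$x_0=0,\qquad x_t=\sum_{j=1}^t\Big(\int_{(j-1)/t}^{j/t}\psi\Big)o_j,\qquad \psi^\mu(a)=\int_0^1r^{-1}\psi(a/r)\mu(r)\,dr .$$

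*Then $U=\int\psi V\psi^T$ and $W^\mu=\int\psi^\mu V(\psi^\mu)^T$ are both the mean square limits, as in (2), and the almost sure limits of $U_n$ and $W_n^\mu$.*

*Proof of Lemma 3.* Let $\psi_i$ be obtained by averaging $\psi$ over the cells of the grid of mesh $1/i$. Then $\psi_i\to\psi$ in $L^2$, and for $i,j\ge1$,

$$E\Delta_i\Delta_j^T=\frac1{ij}\int_0^\infty\psi_i(a/i)V\psi_j(a/j)^T\,da .$$

Consequently, for $r,r'\in(0,1]$,

$$tE\Delta_{\lfloor tr\rfloor}\Delta_{\lfloor tr'\rfloor}^T\to\frac1{rr'}\int\psi(a/r)V\psi(a/r')^T\,da .$$

The Cauchy–Schwarz inequality gives, for $i\le j$ and hence for all $i,j\ge1$,

$$\|E\Delta_i\Delta_j^T\|\le Ki^{\nu-1/2}j^{-\nu-1/2}. \tag{A2}$$

The contribution of $\Delta_0$ to $\bar x_t^\mu-x^*$ is $O(1/t)$ and can be ignored. Since $\int r^{-\nu-1/2}\mu(r)\,dr<\infty$, the weighted averages also satisfy (A2), and dominated convergence gives the mean square limits.

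For a centered scalar Gaussian sequence $g_t$ satisfying (A2),

$$\operatorname{Var}\sum_{t\le n}g_t^2=2\sum_{i,j\le n}(Eg_ig_j)^2=O(\ln n).$$

Chebyshev's inequality gives almost sure convergence of the normalized sums along $n=\lceil e^{k^2}\rceil$. Monotonicity of the sums extends it to all $n$, and polarization gives the matrix statement. □

**LEMMA 4.** *In the linear problem, every ball supports a prior for $x^*$ and admits a constant $K_0>0$ with the following property. For any method put $u_t=Ee_t^2$ and $d_t=t^2E\bar e_t^2-\sigma^2t$, with $d_0=0$, the expectation including the prior. Whenever these numbers are finite, for all $q\ge0$,*

$$qd_{t+1}-(q-1)d_t+q(q-1)u_t\ge\sigma^2\Big[q-K_0+\frac{(q-K_0)^2}{t+K_0}\Big]. \tag{A3}$$

*Proof of Lemma 4.* Take a squared-cosine density on a segment parallel to $\ell$. Along this segment, $t$ observations carry information $t/\sigma^2$ about $v^Tx^*$. The van Trees inequality [6] bounds the Bayes risk of any estimate from below by the reciprocal of the sum of this information and the Fisher information of the prior. The bound has the form $\sigma^2/(t+K_0)$.

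Apply it to $v^T(t\bar x_t+qx_t)/(t+q)$; the case $t=q=0$ is trivial. We get

$$E(t\bar e_t+qe_t)^2\ge\sigma^2(t+q)^2/(t+K_0).$$

Since $(t+1)\bar e_{t+1}=t\bar e_t+e_t$, we have $2tE\bar e_te_t=d_{t+1}-d_t+\sigma^2-u_t$. Substitution yields (A3). □

### Proof of Theorems 1, 4, and 5

*Part 1.* Theorem 1(a), Theorem 4, and Theorem 5(b) hold.

*Proof.* By continuity it suffices to treat rational $v$ and $s$. From $(t+1)\bar e_{t+1}=t\bar e_t+e_t$ we obtain

$$2\bar e_te_t=\bar e_t^2+(t+1)\bar e_{t+1}^2-t\bar e_t^2-\frac{(e_t-\bar e_t)^2}{t+1}.$$

Hence the statistic $z_t=v^T((1-s)\bar x_t+sx_t)$ satisfies

$$\sum_{t=1}^n(z_t-v^Tx^*)^2=(1-s)\sum_{t=1}^n\bar e_t^2+s^2\sum_{t=1}^ne_t^2+s(1-s)\big[(n+1)\bar e_{n+1}^2-b_n\big], \tag{A4}$$

where $b_n=\bar e_1^2+\sum_{t=1}^n(e_t-\bar e_t)^2/(t+1)\ge0$.

Let $(U_n,W_n)\to(U,W)$ along a subsequence. On it $\sum_{t\le n}(e_t-\bar e_t)^2=O(\ln n)$, so $b_n=o(\ln n)$. If $s\notin(0,1)$, then $s(1-s)\le0$, and Lemma 1 gives $\sigma^2\le(1-s)w+s^2u$.

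Now let $s\in(0,1)$ and fix $\varepsilon\in(0,1)$. Over $n^{1-\varepsilon}\le m<n$, the sum of $1/(m+1)$ is asymptotic to $\varepsilon\ln n$, while the sum of $\bar e_{m+1}^2$ is $O(\ln n)$. So some $m$ in this range has $(m+1)\bar e_{m+1}^2=O(1)$. The corresponding $U_m$ are bounded. Apply Lemma 1 and (A4) at $m$, and extend the two nonnegative sums up to $n$. This gives $(1-\varepsilon)\sigma^2\le(1-s)w+s^2u$. Letting $\varepsilon\to0$ proves (3).

For the limits (2), start all sums late enough for the moments to be finite. By Lemma 1, for each $\varepsilon>0$, almost surely,

$$\liminf_{n\to\infty}\Big[\frac1{\ln n}\sum_{t\le n}(z_t-v^Tx^*)^2+\varepsilon\operatorname{tr}U_n\Big]\ge\sigma^2 .$$

The last term of (A4) has bounded expectation. Fatou's lemma gives $(1-s)w+s^2u+\varepsilon\operatorname{tr}U\ge\sigma^2$, and we let $\varepsilon\to0$.

*Part 2.* Theorem 1(b) holds.

*Proof.* By (4), $L=W-V>0$. Replacing $s$ by $1/s$ in (3) gives $U-sW+s^2L\ge0$. Lemma 2 provides $C$ with $CL+LC^T=W$ and $CLC^T\le U$. Then

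$$(C-\tfrac12I)L+L(C-\tfrac12I)^T=V .$$

By Lyapunov's theorem the eigenvalues of $C$ have real parts greater than $1/2$, and $L=\int_0^1r^{C-I}Vr^{C^T-I}\,dr$.

Apply Lemma 3 with $\psi(r)=Cr^{C-I}$ and $\mu\equiv1$. The limit for the iterates is $CLC^T$. Since $\psi^\mu(a)=\int_a^1\psi(r)\,dr/r$ and $\int_0^r\psi=r^C$, the limit for the averages is

$$\int_0^1\!\!\int_0^1\frac{\psi(r)V\psi(r')^T}{\max(r,r')}\,dr\,dr'=CL+LC^T=W .$$

Finally, add $t^{-1/2}g_t$ to $x_t$ for $t\ge1$, where the $g_t$ are independent auxiliary $N(0,U-CLC^T)$ vectors. The $o_j$ are unchanged. The average changes by a term with second moment $O(t^{-2}\ln t)$, which affects neither of its limits. The cross terms in $(\ln n)U_n$ form an $L^2$-bounded martingale. By the law of large numbers, $(\ln n)^{-1}\sum_{t\le n}g_tg_t^T/t\to U-CLC^T$. Thus both limits for the iterates become $U$.

*Part 3.* Theorem 5(a) holds.

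*Proof.* If $\Delta_t\to0$, Taylor's formula gives

$$\sum_{t\le n}f(\Delta_t)=\big(\tfrac12+o(1)\big)\operatorname{tr}(GU_n)\ln n+O(1),$$

and likewise for the averages. Along a subsequence on which the regrets converge, $(U_n,W_n)$ is therefore bounded. Pass to a limit point and take the trace of (3) against $G$. This gives $(1-s)\bar{\mathcal R}+s^2\mathcal R\ge1$ for all $s$, which is the claim. □

### Proof of Theorem 2

*Part 1.* Condition (7) is necessary.

*Proof.* Fix $u>v^T\Sigma v$ and $d>v^TLv$. Consider the set of roots at which

$$Ee_t^2\le u\gamma_t,\qquad t^2E\bar e_t^2\le\sigma^2t+d/\gamma_t\qquad\text{for all }t\ge k .$$

It is closed, by Fatou's lemma and the continuity of the Gaussian density in $x^*$. As $k$ varies, these sets cover the given open set. By Baire's theorem one of them contains a ball. Apply Lemma 4 to that ball.

Taking $q=0$ in (A3) shows $d_t\ge-\sigma^2K_0$, so $|d_t|=O(1/\gamma_t)$. Now fix $s>0$, and put $q=s/\gamma_n$ and $m=\lfloor n^{(1+\alpha)/2}\rfloor$. Averaging (A3) over $n\le t<n+m$ gives

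$$\frac1m\sum_t(d_t+q^2u_t)+\frac qm(d_{n+m}-d_n)\ge\sigma^2(q-K_0).$$

Multiply by $\gamma_n$ and let $n\to\infty$. Since $n^\alpha=o(m)$ and $m=o(n)$, we obtain $d+s^2u\ge s\sigma^2$.

Thus $L-sV+s^2\Sigma\ge0$ for all $s>0$. This forces $L>0$ and $\Sigma>0$, so the inequality holds for all real $s$. Replacing $s$ by $1/s$ gives (7).

*Part 2.* Let $L>0$ and $CL+LC^T=V$. The method $x_t=x_{t-1}-\gamma_tCA^{-1}y_t$, with nonrandom $x_0$, gives equality in (5) with the pair $(CLC^T,L)$.

*Proof.* We have $\Delta_t=(I-\gamma_tC)\Delta_{t-1}-\gamma_tC\eta_t$, and $-C$ is Hurwitz. Put $\Phi_{j,t}=\prod_{i=j+1}^t(I-\gamma_iC)$. By [15, proof of Lemma 1], for some $a>0$,

$$\|\Phi_{j,t}\|\le K\exp\Big(-a\sum_{i=j+1}^t\gamma_i\Big).$$

In particular, $\gamma_j\sum_{t\ge j}\|\Phi_{j,t}\|\le K$. The matrix $P_t=E\Delta_t\Delta_t^T-\gamma_tCLC^T$ satisfies

$$P_t=(I-\gamma_tC)P_{t-1}(I-\gamma_tC)^T+o(\gamma_t^2),$$

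so $P_t=o(\gamma_t)$. This is the first expansion.

For $i\le t$, telescoping gives $E\Delta_iM_t^T=(\Phi_{0,i}-I)V$. Hence $EZ_tM_t^T=\sum_{i<t}\Phi_{0,i}V=O(1)$, and

$$t^2E\bar\Delta_t\bar\Delta_t^T=tV+EZ_tZ_t^T+O(1).$$

Summation by parts yields

$$CZ_t=\sum_{i=1}^t\frac{\Delta_{i-1}-\Delta_i}{\gamma_i}=\frac{\Delta_0}{\gamma_1}-\frac{\Delta_t}{\gamma_t}+\sum_{i=1}^{t-1}(\gamma_{i+1}^{-1}-\gamma_i^{-1})\Delta_i .$$

The last sum has bounded mean, and the coefficient of $\eta_j$ in it is $O(j^{\alpha-1})$. Its second moment is thus $O(\sum_{j\le t}j^{2\alpha-2})=o(1/\gamma_t)$. It follows that $\gamma_tEZ_tZ_t^T\to L$, which is the second expansion.

Taking $C=A$ gives (6). For a pair satisfying (7) we have $L>0$, and Lemma 2 supplies $C$ with $CL+LC^T=V$ and $CLC^T\le\Sigma$. This completes (a).

*Part 3.* Assertion (b) holds.

*Proof.* Observe that

$$\Sigma_A-sV+s^2L_A=(A-sI)L_A(A-sI)^T .$$

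Suppose that $(\Sigma_A-D_0,L_A-D_1)$ satisfies (7), with $D_0,D_1\ge0$. Then, for real $s$ outside the spectrum of $A$,

$$(A-sI)^{-1}(D_0+s^2D_1)\big((A-sI)^{-1}\big)^T\le L_A .$$

Zero is not an eigenvalue, so the rational functions $(A-sI)^{-1}D_j^{1/2}$ have no real poles. If the spectrum is real, they have no poles at all. They vanish at infinity, and hence $D_0=D_1=0$.

If there is a nonreal eigenvalue, take $b\ne0$ in a real invariant plane belonging to it. For all real $s$ we can write $b=(A-sI)b_s$, with $b_s$ in that plane and bounded uniformly in $s$. Choose $\varepsilon>0$ with $\varepsilon b_sb_s^T\le L_A$ for all $s$. Then $(\Sigma_A-\varepsilon bb^T,L_A)$ satisfies (7), and (a) applies. □

### Proof of Theorem 3

*Part 1.* Assertion (a) holds.

*Proof.* Fix $v\ne0$ and put $z_t=v^T(\bar x_t+m_t)/2$. Then

$$t^{-2}(v^TZ_t)^2=2\bar e_t^2+2(v^TM_t/t)^2-4(z_t-v^Tx^*)^2 .$$

The hypothesis, Lemma 1, and Fatou's lemma give $\sum_{t\le n}t^{-2}E(v^TZ_t)^2=o(\ln n)$.

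Fix $h\in(0,1)$ and let $t'=t+\lceil ht\rceil$. The map $t\mapsto t'$ is injective and $t'\le2t$. Hence $E(v^TZ_t)^2+E(v^TZ_{t'})^2=o(t)$ along some subsequence. On that subsequence, (A1) gives

$$\sigma\sqrt{2ht/\pi}\le E|v^T(M_{t'}-M_t)|\le o(\sqrt t)+\sum_{i=t}^{t'-1}E|e_i| .$$

Therefore $\limsup\sqrt t\,E|e_t|\ge\sigma\sqrt{2/(\pi h)}$. Let $h\to0$.

*Part 2.* Assertion (b) holds.

*Proof.* Let $\iota_1=1$, and for $t\ge2$ let the $\iota_t$ be independent auxiliary Bernoulli variables with means $(\ln t)/t$. Put $x_0=0$ and $x_t=m_t-\iota_tZ_t$. By (A1), for $t\ge2$,

$$E|Z_{t+1}|^2\le\Big(1-\frac{\ln t}t\Big)E|Z_t|^2+2\operatorname{tr}V .$$

So $E|Z_t|^2=o(t)$, and the claims about $\bar\Delta_t=(Z_t-M_t)/t$ follow. For $0<p<1$ we have $E|\sqrt t\,\iota_tZ_t|^p\le Kt^{p-1}\ln t\to0$. Since $\sqrt t(m_t-x^*)$ has law $N(0,V)$, the claims about $\Delta_t$ follow too.

*Part 3.* Assertion (c) holds.

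*Proof.* We may assume that the supremum is finite. Put $D=\lceil n^\beta\rceil$ and $q_t=n+D-t$. Use (A3) with $q=q_t$ and divide by $q_t(q_t-1)$. For $0\le t<n$ this gives

$$\frac{d_{t+1}}{q_{t+1}}-\frac{d_t}{q_t}+u_t\ge\sigma^2\Big(\frac1{q_t}+\frac1{t+K_0}\Big)-\frac K{q_t^2}-\frac K{q_t(t+K_0)} .$$

Sum over $t$. Since $d_0=0$ and $d_n\le KD$, we obtain $\sum_{t<n}u_t\ge(2-\beta)\sigma^2\ln n-O(1)$.

For attainment take $x_0=0$, $x_1=m_1-Z_1$, and $x_t=m_t-Z_t/q_t$ for $2\le t<n$. By (A1),

$$Z_t/q_t=\sum_{i=1}^{t-1}\zeta_i/q_{i+1},\qquad 2\le t\le n,$$

and this vector is independent of $M_t$. Hence $n^2E\bar e_n^2=n\sigma^2+O(D)$. Uniformly on $\mathcal B$,

$$\sum_{t<n}Ee_t^2\le\sigma^2\ln n+\sigma^2\sum_{i=1}^{n-1}\frac{1+1/i}{q_{i+1}}+O(1)=(2-\beta)\sigma^2\ln n+O(1).\qquad\square$$

### Proof of Theorem 6

Put $k(\tau)=e^{-\tau/2}\mu(e^{-\tau})$ for $\tau>0$, and $k(\tau)=0$ otherwise. Then $k\in L^1$, and its Fourier transform is $\hat\mu$. By monotone convergence, $c(\lambda)\downarrow c(0)$ as $\lambda\downarrow0$. It therefore suffices to prove (8) for rational $\lambda>0$, and (b) for $\lambda>0$.

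*Part 1.* For $\lambda>0$ there is a finite real measure $h$ on $[0,\infty)$, with a convolution inverse $h^{-1}$ of the same kind, such that

$$|\hat h|^2=|\hat\mu|^2+\lambda,\qquad\int e^{-\tau/2}h(d\tau)=\sqrt{c(\lambda)} .$$

*Proof.* The Wiener–Lévy theorem [18] states that if $g_0\in L^1(\mathbb R)$, $F$ is analytic near the closure of the range of $\hat g_0$, and $F(0)=0$, then $F(\hat g_0)$ is the transform of an $L^1$ function. Thus $\ln(1+|\hat\mu|^2/\lambda)=\hat g$ for a real even $g\in L^1$.

Let $h$ be $\sqrt\lambda$ times the convolution exponential of $g1_{\tau>0}$. Its inverse is $\lambda^{-1/2}$ times the exponential of $-g1_{\tau>0}$. We have $|\hat h|^2=\lambda e^{\hat g}$, which is the first identity. The second follows from $\int g(\tau)e^{-|\tau|/2}d\tau=\int\hat g\,d\Pi$.

*Part 2.* Inequality (8) holds.

*Proof.* Fix a rational $v\neq0$, and work along a subsequence on which $(U_n,W_n^\mu)$ converges. For real $t>0$ put $f(t)=e_{\lfloor t\rfloor}$ and $f^\mu(t)=\int_0^1f(tr)\mu(r)\,dr$. Then $\int_0^nf^2=O(\ln n)$. We first show that

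$$\int_1^n\big(f^\mu(t)-f^\mu(\lfloor t\rfloor)\big)^2dt=o(\ln n). \tag{A5}$$

By Minkowski's inequality, each of the two functions in (A5) has $L^2(1,n)$-norm at most $\sqrt2\,\|f\|_{L^2(0,n)}\int r^{-1/2}|\mu(r)|\,dr$. This also holds for signed $\mu$, so by approximation we may take $\mu$ smooth with compact support in $(0,1)$. In that case $|(f^\mu)'(t)|\le Kt^{-3/2}\|f\|_{L^2(0,n)}$ for $t\le n$. For any fixed $t_0$, the part of (A5) over $t>t_0$ is then $O(t_0^{-2}\ln n)$, and the rest does not depend on $n$. This proves (A5).

Put $X(\tau)=e^{\tau/2}f(e^\tau)$ and $\tau_n=\ln n$. Then $(k*X)(\tau)=e^{\tau/2}f^\mu(e^\tau)$. By (A5),

$$\frac1{\tau_n}\int_{-\infty}^{\tau_n}\big[(k*X)^2+\lambda X^2\big]\to v^T(W^\mu+\lambda U)v .$$

For $a\le\tau_n$ let $X_a=X1_{\tau\le a}$. Both $h$ and $k$ are supported on $[0,\infty)$, so Parseval's identity gives

$$\int_{-\infty}^a(h*X)^2\le\|h*X_a\|_2^2\le\int_{-\infty}^{\tau_n}\big[(k*X)^2+\lambda X^2\big]+b(a), \tag{A6}$$

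where $b(a)=\int_a^\infty(k*X_a)^2$. Put $\bar k(r)=\int_r^\infty k$. The Cauchy–Schwarz inequality gives

$$b(a)\le\|k\|_1\int_{-\infty}^aX(r)^2\,\bar k(a-r)\,dr .$$

Since $\bar k$ decreases to zero, the integral of $b$ over $[(1-\varepsilon)\tau_n,\tau_n]$ is $o(\tau_n^2)$ for fixed $\varepsilon\in(0,1)$. Choose $a$ in this interval with $b(a)=o(\tau_n)$.

Now define

$$z(t)=c(\lambda)^{-1/2}\int v^Tx_{\lfloor te^{-r}\rfloor}\,e^{-r/2}h(dr),\qquad z_j=\int_j^{j+1}z(t)\,dt .$$

The statistic $z_j$ uses only the first $j$ observations. By Part 1,

$$e^{\tau/2}\big(z(e^\tau)-v^Tx^*\big)=c(\lambda)^{-1/2}(h*X)(\tau).$$

Apply Jensen's inequality and Lemma 1 at the index $\lfloor e^a\rfloor-1$. They show that the left side of (A6) is at least $(c(\lambda)\sigma^2-o(1))(1-\varepsilon)\tau_n$. Divide by $\tau_n$, pass to the limit, and let $\varepsilon\to0$.

*Part 3.* Assertion (b) holds, and $c(0)\ge1$.

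*Proof.* The substitution $\varphi(\tau)=e^{-\tau/2}\psi(e^{-\tau})$ is an isometry of $L^2(0,1)$ onto $L^2(0,\infty)$. It sends $\psi^\mu$ to $k*\varphi$, and $\int\psi=\int\varphi(\tau) e^{-\tau/2}d\tau$. Take

$$\varphi=\sqrt{c(\lambda)}\;h^{-1}*(e^{-\tau/2}1_{\tau>0}).$$

Then $\int\psi=1$ and

$$\|\psi^\mu\|_2^2+\lambda\|\psi\|_2^2=\|h*\varphi\|_2^2=c(\lambda).$$

Since $\int_0^1\psi^\mu=1$, this shows $c(\lambda)\ge1$. Set $\psi$ to zero near the origin and renormalize; the left side changes arbitrarily little. Lemma 3, applied to $\psi I$, now proves (b).

*Part 4.* The remaining assertions hold.

*Proof.* If $W^\mu=V$, then (8) and Part 3 give $c(0)=1$. Hence

$$U\ge\frac{c(\lambda)-1}{\lambda}V\ge\Big(\frac1\lambda\int\ln(1+\lambda|\hat\mu|^{-2})\,d\Pi\Big)V .$$

As $\lambda\downarrow0$ the last factor increases to $\chi$. This completes (a).

If $\mu\in L^2$, then $\hat\mu\in L^2$, and

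$$\infty=\int(\omega^2+\tfrac14)^{-1/2}d\omega\le\|\hat\mu\|_2\sqrt{2\pi\chi},$$

so $\chi=\infty$. For Cesàro weights,

$$\hat\mu(\omega)=\frac{\Gamma(1+\kappa)\Gamma(\frac12+i\omega)}{\Gamma(\kappa+\frac12+i\omega)} .$$

By Stirling's formula $|\hat\mu|$ is of order $|\omega|^{-\kappa}$, and so $\chi=\infty$ for $\kappa\ge1/2$.

For $\kappa<1/2$ take

$$\psi(r)=\frac{\sin\pi\kappa}{\pi\kappa}\Big(\frac r{1-r}\Big)^\kappa .$$

Euler's beta integral gives

$$\int\psi=1,\qquad\|\psi\|_2^2=\frac{\tan\pi\kappa}{\pi\kappa},\qquad\hat\mu\,\hat\psi=\frac1{\frac12+i\omega},$$

where $\hat\psi$ is defined in the same way as $\hat\mu$. The last identity means that $\psi^\mu\equiv1$ on $(0,1)$. By Parseval's identity it also gives $\chi=\|\psi\|_2^2$. Lemma 3, applied to $\psi I$, supplies the required method. □
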